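# The Computational Price of Non-Linearity in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for logistic bandits have the form $\tilde O(d\sqrt T+\kappa d^2)$, where $\kappa$ is exponential in the norm of the unknown parameter. On some arm-sets the second term can be removed, so one may hope for a practical algorithm that removes it whenever possible. We show that this hope fails, and we determine what efficient algorithms can achieve. For algorithms that access a high-dimensional arm-set through linear optimization, the minimax regret is $\min\{T,\,d\sqrt T+\kappa d^2\}$, up to logarithms of $d$, $T$ and $\kappa$. Our algorithm needs $\tilde O(d)$ optimization calls in total. Our lower bound is unconditional, allows nearly exponentially many calls, and holds on arm-sets where unrestricted computation gives regret $\tilde O(d\sqrt T)$. Under the randomized exponential time hypothesis, it extends to all polynomial-time algorithms. Under standard assumptions, gaps also occur on one fixed explicit arm-set and on the paths of a directed acyclic graph.

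## Introduction

The logistic bandit is the basic model of sequential decisions with binary feedback. Its likelihood is log-concave, and its best arm for a given parameter solves a linear optimization problem. Estimation and planning are therefore tractable whenever they are tractable for linear bandits. This paper asks whether the same is true of exploration.

**Logistic bandits.** The first regret bound (Filippi et al., 2010) was proportional to $\kappa$, the largest inverse slope of the sigmoid on the decision set. Faury et al. (2020) moved this constant out of the leading term and obtained $\tilde O(d\sqrt T+\kappa d^2)$. Abeille et al. (2021) sharpened the first term to the optimal $d\sqrt{T/\kappa_*}$, where $1/\kappa_*$ is the slope at the best arm. Later work improved the dependence on the parameter norm (Lee et al., 2024) and the cost of updating the estimator (Faury et al., 2022; Zhang et al., 2025).

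**Limitations.** For general arm-sets, all these bounds are vacuous until $T$ is of order $\kappa d^2$. Some arm-sets are statistically hard (Dong et al., 2019). On others, such as the ball, optimism needs no such burn-in (Abeille et al., 2021). However, optimism selects arms by enumeration or by non-convex optimization. For large arm-sets, it was not known whether an efficient algorithm can avoid the burn-in whenever an inefficient one can.

**Computation and exploration.** In linear bandits, linear optimization suffices for regret $\mathrm{poly}(d)\sqrt T$ (Dani et al., 2008), and efficient algorithms reach the minimax rate on fixed arm-sets (see arXiv:2612.40460). Computational-statistical gaps are known for reinforcement learning with linear value functions (Kane et al., 2022), and for a specially constructed class of bandit reward functions (Brukhim et al., 2025). To our knowledge, none was known for the standard logistic bandit.

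**Contributions.** **1)** We give an algorithm with regret $\tilde O(d\sqrt{T/\kappa_*}+\kappa d^2)$ that solves only $\tilde O(d)$ linear optimization problems (Theorem 1). **2)** We prove that the whole term $\kappa d^2$ is necessary for algorithms based on linear optimization, even on arm-sets where it is statistically unnecessary (Theorem 2). The bound of Faury et al. (2020) is thus the optimal rate for such algorithms, in both of its terms (Corollary 1). **3)** Under standard complexity assumptions, we prove gaps for all polynomial-time algorithms (Theorems 3, 4 and 5).

## 1. Preliminaries

**Notations.** We write $\|x\|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We set $\Lambda=\lceil\log(3dST)\rceil$, and $\tilde O$ hides powers of $\Lambda$.

### 1.1. Setting

The arm-set $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$. The unknown parameter satisfies $\|\theta_*\|\le S$, where $S\ge2$. The learner knows $d$, $S$ and the horizon $T$. In round $t$ it pulls $x_t\in\mathcal X$ and receives a Bernoulli reward of mean $\mu(x_t^\top\theta_*)$, where $\mu(z)=1/(1+e^{-z})$. We call $x^\top\theta_*$ the *logit* of $x$. With $x_*$ an optimal arm, the regret is
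$$R_T=\sum_{t=1}^T\big(\mu(x_*^\top\theta_*)-\mu(x_t^\top\theta_*)\big).$$
The three usual measures of non-linearity are
$$\kappa_*=\frac1{\dot\mu(x_*^\top\theta_*)}\;\le\;\kappa_{\mathcal X}=\max_{x\in\mathcal X}\frac1{\dot\mu(x^\top\theta_*)}\;\le\;\kappa=\frac1{\dot\mu(S)}.$$
Since $e^S\le\kappa\le4e^S$, powers of $S$ are polylogarithmic in $\kappa$. The inequality $|\ddot\mu|\le\dot\mu$ gives
$$\dot\mu(z')\le e^{|z-z'|}\dot\mu(z).\tag{1}$$

### 1.2. Reminders on efficient algorithms

An *oracle algorithm* accesses $\mathcal X$ through two routines: a membership test, and
$$\mathrm{Opt}(q)\in\arg\max_{x\in\mathcal X}q^\top x.$$
We count its calls to these routines and leave its other computations unrestricted.

A *presentation* of $\mathcal X$ is the text of a program that implements both routines exactly on rational inputs. Its length is bounded by a fixed polynomial in $d$, and its running time by a fixed polynomial in $d$ and the input length. We take these polynomials large enough for the programs in Appendix D. An algorithm that receives a presentation may inspect it freely.

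The *randomized exponential time hypothesis* (rETH; see Impagliazzo and Paturi, 2001) states that for some $\delta>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$.

## 2. Challenges and contributions

| Result | Regret, up to powers of $S$ and $\Lambda$ | Arm selection |
|---|---|---|
| Faury et al. (2020) | $d\sqrt T+\kappa d^2$ | optimistic |
| Abeille et al. (2021), Lee et al. (2024), Zhang et al. (2025) | $d\sqrt{T/\kappa_*}+\kappa d^2$ | optimistic |
| Faury et al. (2022), Thompson Sampling | $d^{3/2}\sqrt{T/\kappa_*}+\kappa\,\mathrm{poly}(d)$ | linear optimization after a warm-up |
| **Theorem 1** | $d\sqrt{T/\kappa_*}+\kappa d^2$ | $\tilde O(d)$ oracle calls |
| **Theorem 2**, lower bound | $\min\{T,\kappa d^2\}$ | up to $e^{cd/S^4}$ oracle calls |
| **Theorem 2**, same arm-sets | $d\sqrt T$ | optimistic |

*Table 1. Regret guarantees and the computation they require.*

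**On poor arms as sources of information.** Linear optimization can find arms that span the arm-set (Awerbuch and Kleinberg, 2004). In a linear bandit this is enough, because a poor arm is as informative as a good one. In a logistic bandit, an arm of logit $-S$ must be pulled about $\kappa$ times before it yields one success. The learner therefore needs arms that both point in new directions and have high logits. Linear optimization can only maximize a weighted sum of these two criteria.

**Hiding an arm.** Our hard arm-sets consist of the origin, a small cluster of *decoys* with logit near $-S$, and one good arm. For almost every linear objective, the origin or a decoy beats the good arm. The origin reveals nothing about the parameter, and the decoys reveal it very slowly. Optimism finds the good arm at once, because its reward is the most uncertain.

Hiding a spike from an oracle is a classical device in convex geometry (Brieden et al., 2001). Here the learner also observes rewards, which carry information about the spike. Controlling that information produces the factor $d^2$.

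**Outline of the following sections.** Section 3 gives three tools. Section 4 states the algorithm and the regret bounds, and Section 5 discusses their scope. Complete proofs are in the appendix.

## 3. Measuring and simulating logistic rewards

### 3.1. Exact measurements of a logit

To *probe* an arm $x$, pull it until a $1$ appears, which takes $N_1$ pulls. Then pull it until a $0$ appears, which takes $N_0$ further pulls. Draw $\Gamma_j\sim\mathrm{Gamma}(N_j,1)$ independently for $j=0,1$, and return $\log(\Gamma_0/\Gamma_1)$. The Gamma smoothing is the device that Huber (2017) uses to estimate a Bernoulli mean.

**Lemma 1.** *A probe of $x$ returns $x^\top\theta_*+\xi$, where $\xi$ has the standard logistic distribution. It uses $1/\dot\mu(x^\top\theta_*)$ pulls in expectation.*

The noise $\xi$ is symmetric and log-concave, with variance $\pi^2/3$. Its law does not depend on $\theta_*$, so a learner can simulate its own estimation error before collecting any data.

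### 3.2. Simulating rewards without the parameter

Suppose that logits split as
$$x^\top\theta_*=b(x)+a(x)^\top w,$$
where the maps $a,b$ are known and $\|w\|\le1$. Fix $\beta\in(0,1]$ and $B\ge0$. Call an arm *quiet* if $a(x)=0$, or if both $\|a(x)\|\le\beta$ and $b(x)\le-B$.

**Lemma 2.** *There is a reward simulator, depending on $(a,b,\beta,B,T)$ but not on $w$, with the following property. Run any algorithm for at most $T$ rounds. Stop it by a rule, possibly depending on $w$, that takes effect before any non-quiet arm is rewarded. The laws $P$ and $Q$ of the stopped transcript, under true and simulated rewards respectively, satisfy*
$$\mathrm{KL}(P\|Q)\le3\beta\sqrt{Te^{-B}}.$$

The simulator is online gradient descent. Bounding information by the regret of a predictor is a standard idea (Yang and Barron, 1999). This predictor is also efficient, so it can run inside a reduction.

### 3.3. Arm-sets that are statistically easy

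**Lemma 3.** *Let $\Theta$ be a known compact subset of the ball of radius $S$ that contains $\theta_*$. Suppose that $\mathcal X$ splits into $k$ groups such that $|(x-x')^\top\theta|\le L$ for all $\theta\in\Theta$ and all $x,x'$ in the same group. Then the optimistic least-squares algorithm of Russo and Van Roy (2013) has*
$$\mathbb ER_T\le Ce^Ld\Lambda\sqrt{kT}.$$

## 4. Algorithm and regret bounds

### 4.1. ProbeDesign

The algorithm works in phases. Like that of Wagenmaker et al. (2021) for linear bandits, it rescales arms by their estimated gaps and controls the largest error over the rescaled arms. Its parameters are
$$\tau=\frac1{16\Lambda},\qquad\sigma^2=\frac{\tau^2}{20d},\qquad\lambda=\Big(\frac{\sigma e^{-\Lambda}}S\Big)^2.$$
A phase starts from an estimate $\hat\theta$ and an accuracy $\epsilon$. It sets $\hat x=\mathrm{Opt}(\hat\theta)$ and
$$\omega(x)=\epsilon+(\hat x-x)^\top\hat\theta,\qquad z(x)=\frac{x-\hat x}{\omega(x)},\qquad n(x)=\Big\lceil\frac7{\sigma^2\omega(x)^2}\Big\rceil.$$

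To *measure* $x$, take the mean of $n(x)$ fresh probes of $x$, subtract the mean of $n(x)$ fresh probes of $\hat x$, and divide by $\omega(x)$. By Lemma 1 the result is $z(x)^\top\theta_*+\zeta$. The law of $\zeta$ is known, symmetric and log-concave, and its variance is at most $\sigma^2$.

Given a list of arms with rescaled vectors $z_1,\dots,z_m$, define
$$V=\lambda I+\sum_{i=1}^mz_iz_i^\top,\qquad g=V^{-1}\Big(\sqrt\lambda\,\zeta_0+\sum_{i=1}^m\zeta_iz_i\Big).\tag{2}$$
Here $\zeta_0\sim\mathcal N(0,\sigma^2I)$, each $\zeta_i$ has the law of the $i$th measurement noise, and all are independent.

> **Algorithm 1 (ProbeDesign).** Start with $\hat\theta=0$ and $\epsilon=2S$. Repeat:
>
> 1. **Stopping test.** If $\epsilon\le1$, let $\hat\ell$ be a median of $20\Lambda$ probes of $\hat x$. If moreover $\epsilon^2\dot\mu(\hat\ell)T\le d^2\Lambda^3$, play $\hat x$ in all remaining rounds.
> 2. **Design.** Start with an empty list. Repeatedly simulate $g$ from (2) and compute $x^\pm=\mathrm{Opt}(\tau\hat\theta\pm g)$. If $\|z(x^\pm)\|_{V^{-1}}>1$ for some sign, append one such arm. Stop after $20\Lambda$ consecutive draws that append nothing.
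> 3. **Estimation.** Measure each listed arm, obtaining $y_1,\dots,y_m$. Draw a fresh $\zeta_0$. Set $\hat\theta\leftarrow V^{-1}(\sqrt\lambda\,\zeta_0+\sum_iy_iz_i)$ and $\epsilon\leftarrow\epsilon/2$.

**Theorem 1 (Regret of ProbeDesign).** *On every instance,*
$$\mathbb ER_T\le C\Big(d\Lambda^{3/2}\sqrt{T/\kappa_*}+\kappa_{\mathcal X}\,d^2\Lambda^4\Big).$$
*The algorithm makes $O(d\Lambda^3)$ calls to* $\mathrm{Opt}$. *It uses $\mathrm{poly}(d,T,\Lambda)$ operations on real numbers and random draws.*

*Sketch of proof.* A large simulated error exposes an arm that doubles $\det V$. After $\tilde O(d)$ such additions the simulated error is small, and so is the real one. Each phase costs $\tilde O(d^2/\epsilon+\kappa_{\mathcal X}d^2)$. See Appendix B.

### 4.2. A matching lower bound

For $D\ge4$, let $D'$ be the smallest power of two with $D'\ge D$. Define
$$\mathcal G=\{u\in\mathbb Z^D/D':\|u\|\le1\},\qquad h(v)=\max_{u\in\mathcal G}u^\top v.$$
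Take $D=d-1$. For a unit vector $w\in\mathbb R^D$, put
$$\mathcal X_0=\{0\}\cup\Big\{\Big(1-\frac1S,\frac uS\Big):u\in\mathcal G\Big\},\qquad x_w=\Big(\frac1{4S},\frac w2\Big),$$
$$\mathcal X_w=\mathcal X_0\cup\{x_w\},\qquad\theta_w=(1-S,\,w).$$
The non-zero points of $\mathcal X_0$ are the decoys. These are valid instances, with $\kappa_*\le5$ and $\kappa_{\mathcal X}\ge c\kappa$.

**Theorem 2 (Oracle lower bound).** *Let $d\ge CS^4$. For every $T$ and every oracle algorithm making at most $\exp(cd/S^4)$ calls, there is a unit vector $w$ such that, on $(\mathcal X_w,\theta_w)$,*
$$\mathbb ER_T\ge c\min\Big\{T,\frac{\kappa d^2}{S^6}\Big\}.$$
*In contrast, optimism has $\mathbb ER_T\le Cd\Lambda\sqrt T$ on every $\mathcal X_w$, for every $\|\theta_*\|\le S$.*

*Sketch of proof.* The oracle returns $x_w$ only to queries that have correlation of order $S^{-2}$ with $w$. Producing such a query takes order $d/S^4$ nats of information. By Lemma 2, the rewards supply only $O(\sqrt{T/\kappa}/S)$. See Appendix C.

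**Corollary 1.** *Let $d\ge CS^4$ and $Cd\Lambda^3\le N\le\exp(cd/S^4)$. The minimax regret $R^*$ of oracle algorithms making at most $N$ calls satisfies*
$$c\min\Big\{T,\ d\sqrt T+\frac{\kappa d^2}{S^6}\Big\}\le R^*\le C\Lambda^4\min\big\{T,\ d\sqrt T+\kappa d^2\big\}.$$

### 4.3. Lower bounds for polynomial time

Opening the oracle does not help. We encode a satisfying assignment in $w$ with a list-decodable code. This follows the method by which Dobzinski and Vondrák (2012) turn query lower bounds into computational ones.

**Theorem 3 (Arm-sets given by programs).** *Assume rETH, and let $c>0$ be small enough in terms of its constant $\delta$. Let $S=S(d)$ and $T=T(d)$ be integer sequences computable in time $\mathrm{poly}(d)$, with $S$ non-decreasing. Suppose that for large $d$,*
$$2\le S\le d^{1/24},\qquad1\le T\le c\,\kappa d^2/S^{42}.$$
*Consider any algorithm that receives a presentation and runs in time $\mathrm{poly}(d,T)$. For infinitely many $d$, it has $\mathbb ER_T\ge T/40$ on some presented instance $(\mathcal X_w,\theta_w)$.*

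*If $S=O(\log d)$ and $T\le\kappa$, the assumption* $\mathrm{NP}\ne\mathrm{RP}$ *suffices.*

In Theorem 3 the hard problem is written into the arm-set. It can instead be written into the parameter. Then even unlimited preprocessing of the arm-set does not close the gap.

**Theorem 4 (One fixed arm-set).** *For all integers $S\ge2$ and $d\ge CS^{22}$ there is a finite arm-set $\mathcal U_{d,S}$, with a presentation computable from $(d,S)$ in time $\mathrm{poly}(d)$, such that:*

1. *Some algorithm has $\mathbb ER_T\le C\Lambda(d\sqrt T+d^2S^4)$ for all $\|\theta_*\|\le S$.*
2. *Unless* $\mathrm{NP}=\mathrm{RP}$, *no algorithm running in time $\mathrm{poly}(d,T)$ guarantees*
$$\mathbb ER_T\le\mathrm{poly}(d)\,\big(T^{1-\varepsilon}+\kappa^{1/2-\varepsilon}\big)$$
*on these sets, for any fixed $\varepsilon>0$. Unless* $\mathrm{NP}\subseteq\mathrm{P/poly}$, *this remains true with $\mathrm{poly}(d,T)$ bits of arbitrary advice depending on $(d,S,T)$.*

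Finally, a gap appears in a classical tractable family. In a *path arm-set*, each edge of a directed acyclic graph carries a rational feature vector. The arms are the sums of these vectors along source-to-sink paths, and $\mathrm{Opt}$ is a dynamic program.

**Theorem 5 (Paths).** *Consider path arm-sets whose convex hull has at most $2d$ vertices, and let $\ell$ be the input length. Regret $O(\sqrt{dT})$ is achievable on each of them, for every $S$. Unless* $\mathrm{NP}=\mathrm{RP}$, *no algorithm running in time $\mathrm{poly}(\ell,S,T)$ guarantees $\mathbb ER_T\le\mathrm{poly}(\ell,S)\,T^{1-\varepsilon}$ on them, for any fixed $\varepsilon>0$.*

Theorems 3, 4 and 5 are proved in Appendix D.

## 5. Discussion

The term $\kappa d^2$ is usually read as the statistical cost of learning in the flat part of the sigmoid. Our results identify it as the worst-case price of efficient exploration. That price can be due in full on arm-sets whose statistical cost is only $\tilde O(d\sqrt T)$.

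**Randomized algorithms.** Faury et al. (2020) asked whether their improvements transfer to methods such as Thompson Sampling. On fixed arm-sets, Theorem 1 shows that randomly perturbed linear optimization recovers their whole bound, including its dependence on $d$. Theorem 2 shows that it cannot recover the adaptivity of optimism to the arm-set. This covers every posterior, perturbation or ensemble method that reaches the arm-set only through $\mathrm{Opt}$.

**What is not settled.** Our upper bound is for fixed arm-sets, while the lower bounds also apply to changing ones. The hard arm-sets have exponentially many arms, so nothing here prevents enumerating a short list. We have not optimized the logarithmic factors. With unlimited preprocessing, Theorem 4 gives the exponent $1/2$ on $\kappa$, and we do not know whether the exponent $1$ holds there.

## Organization of the appendix

- Appendix A proves the three lemmas of Section 3.
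- Appendix B analyzes ProbeDesign.
- Appendix C proves the oracle lower bound and Corollary 1.
- Appendix D proves the lower bounds for polynomial time.
- Appendix E states the known facts (F1)–(F7) that we use.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

Let $p=\mu(x^\top\theta_*)$. The counts $N_1$ and $N_0$ are independent and geometric, with parameters $p$ and $1-p$. A geometric sum of standard exponentials is exponential. Hence $\Gamma_1=E_1/p$ and $\Gamma_0=E_0/(1-p)$ for independent standard exponentials $E_0,E_1$. The output is
$$\log\frac p{1-p}+\log\frac{E_0}{E_1},$$
and the second term is standard logistic. The expected number of pulls is $1/p+1/(1-p)=1/\dot\mu(x^\top\theta_*)$. ∎

### A.2. Proof of Lemma 2

Start from $w_1=0$. In round $t$, the simulator draws a reward $r_t$ of mean $\hat p_t=\mu(b(x_t)+a(x_t)^\top w_t)$. It then sets
$$\nabla_t=(\hat p_t-r_t)\,a(x_t),\qquad w_{t+1}=\Pi(w_t-\gamma\nabla_t),$$
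where $\Pi$ projects onto the unit ball. The iterates are functions of the transcript, so they are also defined under $P$.

Let $\ell_t(v)$ be the log-loss of $r_t$ at logit $b(x_t)+a(x_t)^\top v$. It is convex, with gradient $\nabla_t$ at $w_t$. Therefore
$$\ell_t(w_t)-\ell_t(w)\le\nabla_t^\top(w_t-w)\le\frac{\|w_t-w\|^2-\|w_{t+1}-w\|^2}{2\gamma}+\frac\gamma2\|\nabla_t\|^2.$$
Summed over the rewarded rounds, the left side equals $\log(dP/dQ)$.

If $a(x_t)=0$, then $\nabla_t=0$. Otherwise both $\hat p_t$ and the true mean are at most $e^{1-B}$. Since $(\hat p_t-r_t)^2\le\hat p_t+r_t$, the conditional expectation of $\|\nabla_t\|^2$ under $P$ is at most $2\beta^2e^{1-B}$. Hence
$$\mathrm{KL}(P\|Q)\le\frac1{2\gamma}+\gamma T\beta^2e^{1-B}.$$
The best $\gamma$ gives $\beta\sqrt{2e^{1-B}T}\le3\beta\sqrt{Te^{-B}}$. ∎

*Finite precision.* In Appendix D the simulator runs on a Turing machine. Replace each $w_{t+1}$ by a rational point of the unit ball within distance $\eta$ of it. Sample each reward with relative error at most $\eta$ on both outcomes. This adds $O(T\eta(1+1/\gamma))$ to the bound. In our applications, $\mathrm{poly}(d,S,\log T)$ bits of precision keep this addition below $1$.

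### A.3. Proof of Lemma 3

The algorithm picks a pair $(x_t,\theta_t)$ maximizing $\mu(x^\top\theta)$ over $\mathcal X$ and the confidence set of (F3). Work on the event of (F3), whose complement adds at most $1$ to the expected regret.

Fix $t$ and let $f(x)=\mu(x^\top\theta_t)-\mu(x^\top\theta_*)$. The regret of round $t$ is at most $\min\{1,f(x_t)\}$, and $\sum_{s<t}f(x_s)^2\le Cd\Lambda$. Write
$$f(x)=m(x)\,x^\top(\theta_t-\theta_*),\qquad m(x)=\int_0^1\dot\mu\big(x^\top(v\theta_t+(1-v)\theta_*)\big)\,dv.$$
By (1), $m(x_t)\le e^Lm(x)$ for every $x$ in the group of $x_t$.

Put $\phi=m(x_t)(\theta_t-\theta_*)$, so that $\|\phi\|\le S$. Let $V_t$ be $S^{-2}I$ plus the sum of $x_sx_s^\top$ over the earlier rounds in that group. Then $\|\phi\|_{V_t}^2\le1+Ce^{2L}d\Lambda$. Since $f(x_t)=x_t^\top\phi$,
$$\min\{1,f(x_t)\}\le Ce^L\sqrt{d\Lambda}\,\min\{1,\|x_t\|_{V_t^{-1}}\}.$$
By (F4), the squares of the last factor sum to $O(d\Lambda)$ within each group. The Cauchy–Schwarz inequality completes the proof. ∎

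## Appendix B. Proof of Theorem 1

We let the phases run to completion even if they pass the horizon, which can only increase their regret. The stopping test succeeds whenever $\epsilon\le T^{-1/2}$. So there are $O(\Lambda)$ phases, and $\epsilon\ge1/(2\sqrt T)$ throughout. Within a phase, write
$$\|v\|_{\mathcal Z}=\max_{x\in\mathcal X}|z(x)^\top v|.$$

### B.1. Size of the design

Each appended arm at least doubles $\det V$. Also $\|z(x)\|\le2/\epsilon$. Comparing the determinant with the trace gives
$$2^m\le\Big(1+\frac{4m}{d\lambda\epsilon^2}\Big)^d.$$
Since $\log(2+1/(\lambda\epsilon^2))=O(\Lambda)$, this implies $m=O(d\Lambda)$. A phase therefore makes $O(d\Lambda^2)$ calls, and the total is $O(d\Lambda^3)$. The bound on the other operations follows from $n(x)=O(d\Lambda^2T)$.

### B.2. Accuracy of one phase

For a fixed list, (2) gives $\mathbb E\|g\|_V^2\le\sigma^2d$. By Markov's inequality, $\mathbb P(\|g\|_V>\tau)\le1/20$.

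For either sign, the inequality $\pm z(x)^\top g>\tau$ is equivalent to
$$(x-\hat x)^\top(\tau\hat\theta\pm g)>\tau\epsilon.$$
So if some arm satisfies it, then $x^\pm$ does. Consequently, whenever $\|g\|_{\mathcal Z}>\tau\ge\|g\|_V$, one of $x^\pm$ has $\|z(x^\pm)\|_{V^{-1}}>1$, and the list grows.

Call a list *good* if $\mathbb P(\|g\|_{\mathcal Z}>\tau)\le1/10$. A list that is not good grows with probability at least $1/20$ at each draw. The design step thus stops at such a list with probability at most $e^{-\Lambda}$. By a union bound, the final list is good except with probability $O(d\Lambda e^{-\Lambda})$.

For a good list, apply (F2) to the log-concave vector $(\zeta_0,\dots,\zeta_m)$ and the symmetric convex set $\{\|g\|_{\mathcal Z}\le\tau\}$. Since $\Lambda\tau=1/16$,
$$\mathbb P(\|g\|_{\mathcal Z}>1/16)\le e^{-\Lambda}.$$
The new estimate $\theta'$ satisfies
$$\theta'-\theta_*=V^{-1}\Big(\sqrt\lambda\,(\zeta_0-\sqrt\lambda\,\theta_*)+\sum_i\zeta_iz_i\Big),$$
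where the $\zeta_i$ are now the actual measurement noises. This differs from (2) only by a shift of the Gaussian $\zeta_0$. The shift changes the law by at most $\sqrt\lambda S/\sigma=e^{-\Lambda}$ in total variation. Hence, except with probability $O(d\Lambda e^{-\Lambda})$,
$$\|\theta'-\theta_*\|_{\mathcal Z}\le1/16.\tag{3}$$

Finally, $\mathbb P(\xi>1)<0.27$. By Hoeffding's inequality, except with probability $e^{-\Lambda}$,
$$|\hat\ell-\hat x^\top\theta_*|\le1.\tag{4}$$
Call a violation of (3) or (4) a *failure*. Over all phases, failures contribute $O(Td\Lambda^2e^{-\Lambda})=O(\Lambda^2)$ to the expected regret.

### B.3. The estimated gaps are accurate

Let $\Delta(x)=(x_*-x)^\top\theta_*$. We claim that, as long as no failure has occurred, each phase starts with
$$\tfrac12(\epsilon+\Delta(x))\le\omega(x)\le2(\epsilon+\Delta(x))\quad\text{for all }x\in\mathcal X.\tag{5}$$
This holds initially, because $\omega=\epsilon=2S\ge\Delta$.

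Assume (5) and (3), and put $e(x)=(x-\hat x)^\top(\theta'-\theta_*)$. Then $|e(x)|\le(\epsilon+\Delta(x))/8$. The new estimated gap of $x$ is
$$\max_{y\in\mathcal X}(y-x)^\top\theta'=\Delta(x)-e(x)+\max_{y\in\mathcal X}\big(e(y)-\Delta(y)\big).$$
The last maximum lies in $[-\epsilon/8,\epsilon/8]$. So the new gap differs from $\Delta(x)$ by at most
$$\frac\epsilon4+\frac{\Delta(x)}8\le\frac12\Big(\frac\epsilon2+\Delta(x)\Big).$$
This proves (5) for the next phase. In particular, (5) gives $\Delta(x)\le2\omega(x)$ and $\Delta(\hat x)\le\epsilon\le\omega(x)$.

### B.4. Summing the regret

By Lemma 1 and (1), the expected regret of one probe of $x$ is
$$\frac{\mu(x_*^\top\theta_*)-\mu(x^\top\theta_*)}{\dot\mu(x^\top\theta_*)}\le\min\{e^{\Delta(x)}-1,\ \kappa_{\mathcal X}\}.$$
Consider a measurement of $x$ under (5).

- If $\omega(x)\le1/2$, it costs $O(n(x)\omega(x))=O(1/(\sigma^2\epsilon))$.
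- If $\omega(x)>1/2$, then $n(x)=O(\sigma^{-2})$ and it costs $O(\kappa_{\mathcal X}/\sigma^2)$.

Since $m/\sigma^2=O(d^2\Lambda^3)$, the estimation step costs
$$O\big(d^2\Lambda^3(1/\epsilon+\kappa_{\mathcal X})\big).\tag{6}$$
A stopping test costs $O(\Lambda)$.

When $\epsilon\le1$, inequalities (1), (4) and (5) give $e^{-2}\le\kappa_*\dot\mu(\hat\ell)\le e^2$. So every estimation step reached without failure has
$$\frac1\epsilon\le\max\Big\{1,\ \frac{e\sqrt{T/\kappa_*}}{d\Lambda^{3/2}}\Big\}.$$
The values of $1/\epsilon$ grow geometrically. Summing (6) over the $O(\Lambda)$ phases gives the bound of the theorem.

If the algorithm commits without failure, then $\epsilon\le\min\{1,\,e\,d\Lambda^{3/2}\sqrt{\kappa_*/T}\}$. By (1), the remaining rounds cost at most $eT\epsilon/\kappa_*=O(d\Lambda^{3/2}\sqrt{T/\kappa_*})$. ∎

## Appendix C. Proofs of the oracle lower bounds

From here on, $\rho=1/(4S^2)$.

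### C.1. Geometry of the instance

Rounding a unit vector toward zero gives a point of $\mathcal G$ within distance $1/2$ of it. Hence
$$\|v\|/2\le h(v)\le\|v\|.\tag{7}$$

**Lemma 4.** *If $x_w$ strictly beats every arm of $\mathcal X_0$ for the objective $q=(q_0,v)$, then $v^\top w>\rho\|v\|$.*

*Proof.* Let $s=1/(4(S-1))$, which lies in $[1/(4S),1]$. The value of $x_w$ exceeds the average of the values of the best decoy and the origin, taken with weights $s$ and $1-s$. That is,
$$\frac{q_0}{4S}+\frac{v^\top w}2>s\Big(1-\frac1S\Big)q_0+\frac{s\,h(v)}S\ge\frac{q_0}{4S}+\frac{\|v\|}{8S^2}.\qquad∎$$

Under $\theta_w$, the logit of $x_w$ is at least $1/4$. A decoy has logit
$$-\frac{(S-1)^2}S+\frac{u^\top w}S\le2-S\le0.$$
So every pull in $\mathcal X_0$ costs at least $\mu(1/4)-1/2>0.06$.

Let $b(x)$ be $1-S$ times the first coordinate of $x$, and let $a(x)$ consist of the other coordinates. All arms of $\mathcal X_0$ are then quiet, with $\beta=1/S$ and $B=S-2$. For runs of at most $T$ rounds that stop before $x_w$ is rewarded, Lemma 2 gives
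$$\mathrm{KL}(P\|Q)\le\frac{17}S\sqrt{T/\kappa}.\tag{8}$$

### C.2. Proof of Theorem 2

Let the oracle return $x_w$ only when it is strictly best. Otherwise it follows a fixed rule for $\mathcal X_0$. Draw $w$ uniformly from the sphere. Consider the first
$$T_0=\min\{T,\lfloor c_1\kappa d^2/S^6\rfloor\}$$
rounds, where $c_1$ is a small constant.

Let $A$ be the event that, during these rounds, the algorithm receives $x_w$ from $\mathrm{Opt}$, tests it for membership, or selects it. Stop the run as soon as $A$ occurs. Until then, all oracle answers agree with those for $\mathcal X_0$.

With simulated rewards, the stopped run is a prefix of a run that does not depend on $w$. That run uses the oracles of $\mathcal X_0$, and it halts if an arm outside $\mathcal X_0$ is selected or the call budget is exceeded. It tests or selects $x_w$ with probability zero. By Lemma 4 and (F5), each of its optimization queries triggers $A$ with probability at most $e^{-D\rho^2/2}$. For $c$ small there are at most $e^{D\rho^2/4}$ queries, so
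$$Q(A)\le e^{-D\rho^2/4}=e^{-D/(64S^4)}.$$

Apply (F1) to the joint laws of $w$ and the stopped transcript. With (8), this gives
$$P(A)\le\frac{64S^4}D\Big(\frac{17}S\sqrt{T_0/\kappa}+\log2\Big)\le\frac12,$$
provided $c_1$ is small and $d\ge CS^4$. The regret averaged over $w$ is therefore at least $0.03\,T_0$, and some $w$ attains this value.

For the upper bound, split $\mathcal X_w$ into the origin, the decoys and $\{x_w\}$. Lemma 3 applies with $k=3$, $L=2$ and $\Theta$ the whole ball of radius $S$. ∎

### C.3. Proof of Corollary 1

The upper bound follows from Theorem 1 and $R_T\le T$. Given Theorem 2, it remains to prove the familiar lower bound $c\min\{T,d\sqrt T\}$.

Let $\mathcal X$ be the unit ball. Let $\theta_*=\beta w$, with $w$ uniform on the sphere and $\beta=\min\{1,d/(100\sqrt T)\}$. Lemma 2 with $a(x)=\beta x$, $b=0$ and $B=0$ gives $\mathrm{KL}(P\|Q)\le0.03d$.

Pick a round $t$ uniformly at random. Under simulated rewards, the event $x_t^\top w\ge1/2$ has probability at most $e^{-d/8}$, by (F5). By (F1), its true probability is at most $1/2$ once $d\ge22$. Hence the average regret is at least $\dot\mu(1)\beta T/4$. ∎

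## Appendix D. Proofs of the lower bounds for polynomial time

Linear optimization over $\mathcal G$ takes polynomial time. A dynamic program scans the coordinates and records the partial sum of squares of $D'u$, which is an integer between $0$ and $D'^2$.

### D.1. A code that can be decoded from a direction

The next lemma is a standard concatenation argument, adapted to real inputs.

**Lemma 5.** *There is $c_0\in(0,1)$ such that, for all integers $S\ge2$ and $1\le n\le c_0D/S^{22}$, there is a map $E:\{0,1\}^n\to\mathcal G$ with the following properties.*

1. *Its values are unit vectors, and $E(s)^\top E(s')\le\rho$ for $s\ne s'$.*
2. *It can be constructed and evaluated in deterministic time $\mathrm{poly}(D)$.*
3. *Given a rational $v$, all $s$ with $v^\top E(s)>\rho\|v\|$ can be listed in polynomial time.*

*Proof.* Let $q$ be the least power of four with $q\ge512\rho^{-6}$ and $q\log_2q\ge512n\rho^{-6}$. Let $r$ be the least power of four above $128\rho^{-4}\log q$. Then $qr=O(n\rho^{-11})$, so $qr\le D$ when $c_0$ is small.

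Choose vectors $(c_j)_{j\in\mathbb F_q}$ in $\{\pm r^{-1/2}\}^r$ with pairwise inner products at most $\rho^2/8$. A random new vector conflicts with a given earlier one with probability at most $e^{-r\rho^4/128}<1/q$. The method of conditional expectations therefore finds these vectors one at a time, in polynomial time.

Put $k=\lfloor\rho^6q/256\rfloor$, so that $k\log_2q\ge n$. Identify each $s$ with a distinct polynomial $f_s$ over $\mathbb F_q$ of degree less than $k$. Define
$$E(s)=q^{-1/2}\big(c_{f_s(i)}\big)_{i\in\mathbb F_q},$$
padded with zeros. This unit vector lies in $\mathcal G$, because $\sqrt{qr}$ is a power of two that divides $D'$. Distinct codewords have inner product at most $k/q+\rho^2/8\le\rho$.

To decode, split the first $qr$ coordinates of $v$ into blocks $v_i$, and form the lists
$$L_i=\{j:c_j^\top v_i>\rho\|v_i\|/2\}.$$
We have
$$\frac{\rho^2}4|L_i|^2\le\Big\|\sum_{j\in L_i}c_j\Big\|^2\le|L_i|+\frac{\rho^2}8|L_i|^2,$$
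so $|L_i|\le8/\rho^2$.

Suppose that $f_s(i)\in L_i$ for exactly $m$ indices $i$. By Cauchy–Schwarz,
$$v^\top E(s)\le\big(\sqrt{m/q}+\rho/2\big)\|v\|.$$
Thus $v^\top E(s)>\rho\|v\|$ forces $m>\rho^2q/4>\sqrt{k\cdot8q/\rho^2}$. Apply (F6) to the pairs $(i,j)$ with $j\in L_i$, and check each candidate. ∎

### D.2. Proof of Theorem 3

**Parameters.** Put $n(d)=\lfloor c_0(d-1)/S(d)^{22}\rfloor$. This sequence tends to infinity and increases by at most one at each step, so it takes every large integer value. Given a 3-CNF formula on $n$ variables, search for $d$ with $n(d)=n$. From $S\le d^{1/24}$ we get $d=O(n^{12})$ and $S=O(\sqrt n)$. Hence $\mathrm{poly}(d,T)=2^{O(\sqrt n)}$.

**The presentation.** Add random parity constraints to the formula as in (F7), and call the result $\psi$. Consider the following program, which has $\psi$ built in. On the objective $(q_0,v)$, it:

1. finds the best arm of $\mathcal X_0$;
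2. lists all $s$ with $v^\top E(s)>\rho\|v\|$;
3. keeps those that satisfy $\psi$;
4. returns the best arm among that of step 1 and the corresponding arms $x_{E(s)}$.

Membership is tested by the same decoding and checking. If $\psi$ has a unique solution $s$, then Lemma 4 shows that this program presents $\mathcal X_w$ for $w=E(s)$. Writing the program does not require knowing $s$.

**The reduction.** Suppose that an algorithm has regret below $T/40$ on all these presented instances, for all large $d$. Each pull other than $x_w$ costs more than $0.06$. So with true rewards, the algorithm selects $x_w$ with probability at least $1/2$.

Run the algorithm on the program, within its time bound, using the simulator of Lemma 2. If it selects an arm outside $\mathcal X_0$, decode that arm and check whether it yields a satisfying assignment.

Suppose that $\psi$ has a unique solution. By (8) and the remark on precision, the divergence between the two stopped runs is at most
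$$17\sqrt c\,d/S^{22}+1\le C\sqrt c\,n+1.$$
By (F1), the simulated run selects $x_w$ with probability $\Omega(e^{-2C\sqrt c\,n})$.

For a satisfiable input, $\psi$ has a unique solution with probability $\Omega(1/n)$. Repeating the whole procedure therefore finds an assignment with constant probability, in time $\exp(2C\sqrt c\,n+o(n))$. An unsatisfiable input is never accepted. For small $c$, this contradicts rETH.

If $S=O(\log d)$ and $T\le\kappa$, then (8) is bounded by a constant and each run takes polynomial time. The same procedure then places 3-SAT in RP. ∎

### D.3. Proof of Theorem 4

**The arm-set.** Let $D=\lfloor(d-1)/2\rfloor$ and $n=\lfloor c_0D/S^{22}\rfloor$. We work in $\mathbb R\times\mathbb R^D\times\mathbb R^D$, leaving any spare coordinate at zero. Encode 3-CNF formulas, with padding, and their assignments as $n$-bit strings. Fix a positive rational $\alpha$ with $O(\log S)$ bits such that
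$$1-1/S\le2\alpha^2\le1-1/S^2.$$
The set $\mathcal U_{d,S}$ has four kinds of arms:

- *rulers* $e_i/(16S^2)$, one for each of the first $D+1$ coordinates;
- *pointers* $(\alpha,\ \alpha u,\ 0)$, for $u\in\mathcal G$;
- *decoys* $(\alpha,\ 0,\ u/S)$, for $u\in\mathcal G$;
- *certificates* $\big(\alpha,\ \alpha(1-\rho)E(\varphi),\ E(s)/(4S)\big)$, for each formula $\varphi$ and each assignment $s$ that satisfies it.

All of them lie in the unit ball.

**The presentation.** Consider an objective $(q_0,v,v')$, and let $H=\max\{\alpha h(v),\,h(v')/S\}$. A certificate strictly beats all pointers and decoys only if
$$\alpha(1-\rho)\,v^\top E(\varphi)+\frac{v'^\top E(s)}{4S}>H.$$
Codewords lie in $\mathcal G$, so the first term is at most $(1-\rho)H$ and the second is at most $H/4$. The first must therefore exceed $3H/4$, and the second must exceed $\rho H$. By (7),
$$v^\top E(\varphi)>\tfrac38\|v\|,\qquad v'^\top E(s)>2\rho\|v'\|.$$
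Lemma 5 lists all such pairs $(\varphi,s)$, and we check which of them are satisfying. This implements $\mathrm{Opt}$ exactly. Membership is again tested by decoding.

**Part 1.** Pull each ruler $CdS^4\Lambda$ times. Ruler logits lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-1/T$ we obtain the first $D+1$ coordinates of $\theta_*$ with Euclidean error at most $1$.

Let $\bar\theta$ be this estimate, padded with zeros. Let $\Theta$ consist of the parameters of norm at most $S$ whose first $D+1$ coordinates are within distance $1$ of the estimate. The last block of every arm has norm at most $1/S$. Hence $|x^\top(\theta-\bar\theta)|\le2$ for all arms $x$ and all $\theta\in\Theta$.

Keep only the arms for which $x^\top\bar\theta$ is within $4$ of its maximum. They include $x_*$, and they form a single group with $L=8$. Lemma 3 gives the claim.

**Part 2.** Suppose that an algorithm has the stated guarantee. Take $S=\lceil K\log d\rceil$ and an integer $T\in[\sqrt\kappa/2,\sqrt\kappa]$. For a large enough constant $K$ and all large $d$, the guarantee is below $T/(140S)$. Also $T=\mathrm{poly}(d)$ and $n\ge\sqrt d$, so any formula fits in a dimension polynomial in its length.

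Given a formula $\varphi$ with a satisfying assignment $s$, consider
$$\theta_*=\big(-\alpha S,\ \alpha S\,E(\varphi),\ E(s)\big).$$
Its squared norm is $2\alpha^2S^2+1\le S^2$. Let $b(x)$ be the contribution of the first two blocks to the logit, and let $a(x)$ be the last block of $x$. Both maps can be computed from $\varphi$ alone. The arms behave as follows.

- The certificate $(\varphi,s)$ has logit $1/(4S)-\alpha^2S\rho\ge1/(8S)$.
- Rulers and pointers have $a(x)=0$ and logit at most $1/(16S)$.
- Decoys have $b(x)\le-(S-1)/2$ and $\|a(x)\|\le1/S$.
- Certificates of other formulas have $b(x)\le-(S-1)/2+1/(8S)$ and $\|a(x)\|=1/(4S)$.

The last two kinds have non-positive logits. So every arm other than a certificate of $\varphi$ costs at least
$$\mu\Big(\frac1{8S}\Big)-\mu\Big(\frac1{16S}\Big)\ge\frac1{70S}.$$
Every such arm is also quiet, with $\beta=1/S$ and $B=(S-2)/2$.

With true rewards, the algorithm therefore selects a certificate of $\varphi$ with probability at least $1/2$. Stop the run at that moment. Since $T\le2e^{S/2}$, Lemma 2 bounds the divergence by an absolute constant. By (F1), the simulated run also selects a certificate of $\varphi$ with constant probability, and decoding it yields a satisfying assignment.

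The simulation uses only $\varphi$, so $\mathrm{NP}=\mathrm{RP}$. Any advice given to the algorithm depends only on the input length. With advice, the same argument and the usual derandomization of circuits give $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

### D.4. Proof of Theorem 5

Some vertex of the convex hull is always an optimal arm. Running a minimax multi-armed bandit algorithm on the at most $2d$ vertices gives regret $O(\sqrt{dT})$ (Audibert and Bubeck, 2009).

For the lower bound we hide one point just outside an $\ell_1$ ball, in the spirit of Freund and Orlin (1985). Take a 3-CNF formula with a unique solution $s\in\{\pm1\}^n$. We may assume that each clause uses distinct variables. Every variable occurs, because the solution is unique. Let $L\ge3$ be the total number of literals.

**The arm-set.** For each clause, choose a satisfying assignment of its variables, written as a vector in $\{-1,0,1\}^n$. Let $p$ be the sum of these vectors. If the choices are mutually consistent, they define $s$. In that case $p$ equals a vector $p_*$ with $p_*^\top s=L$ and sign pattern $s$. Otherwise two entries cancel, and $\|p\|_1\le L-2$.

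The arms are the points $(1,p/L)/2$, where $p$ ranges over these sums and over the $2n$ vectors $\pm(L-2)e_i$. This is a path arm-set in dimension $d=n+1$. The graph begins with one edge that carries the first coordinate. It continues with a chain having one stage per clause, in parallel with $2n$ single edges. Every $p$ other than $p_*$ lies in the convex hull of the vectors $\pm(L-2)e_i$. So the hull of the arm-set has at most $2n+1$ vertices.

**The reduction.** Let $M=\lceil\log(4T)\rceil$, $S=2ML(n+1)$ and
$$\theta_*=2M\,(1-L,\ Ls).$$
The arm of $p_*$ has logit $M$. Every other arm has logit at most $-M$, and so costs at least $1/2$.

For a sufficiently large polynomial $T$, the assumed guarantee is at most $T/8$. The algorithm then selects $p_*$ with probability at least $3/4$. The probability that any other arm ever yields a reward is at most $Te^{-M}\le1/4$.

Hence, if we run the algorithm with all rewards equal to zero, it selects $p_*$ with probability at least $1/2$. Checking the sign pattern of each selected arm then recovers $s$. By (F7), $\mathrm{NP}=\mathrm{RP}$. ∎

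## Appendix E. Useful lemmas

**(F1) Change of measure.** For probability laws $P,Q$ and an event $A$, the data-processing inequality gives
$$P(A)\log\frac1{Q(A)}\le\mathrm{KL}(P\|Q)+\log2.$$

**(F2) Borell's lemma** (Borell, 1974). Let $\zeta$ be a log-concave random vector, and let $A$ be a closed symmetric convex set with $\mathbb P(\zeta\in A)=p>1/2$. For $t\ge1$,
$$\mathbb P(\zeta\notin tA)\le p\Big(\frac{1-p}p\Big)^{(t+1)/2}.$$
For $p\ge9/10$, the right side is at most $e^{-t}$.

**(F3) Least-squares confidence sets** (Russo and Van Roy, 2013). The class $\{x\mapsto\mu(x^\top\theta):\theta\in\Theta\}$ has sup-norm metric entropy $O(d\Lambda)$ at scale $T^{-2}$. Consider its least-squares confidence sets with squared empirical radius $O(d\Lambda)$. With probability at least $1-1/T$, they all contain $\theta_*$. On that event, every $\theta$ in the set of round $t\le T$ satisfies
$$\sum_{s<t}\big(\mu(x_s^\top\theta)-\mu(x_s^\top\theta_*)\big)^2\le Cd\Lambda.$$

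**(F4) Elliptical potential** (Abbasi-Yadkori et al., 2011). If $\|x_t\|\le1$ and $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$, then
$$\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2d\log\Big(1+\frac T{\lambda d}\Big).$$

**(F5) Spherical caps** (Ball, 1997). If $w$ is uniform on the unit sphere of $\mathbb R^D$, then for $v\ne0$ and $0\le\rho<1$,
$$\mathbb P(v^\top w\ge\rho\|v\|)\le e^{-D\rho^2/2}.$$

**(F6) Polynomial reconstruction** (Guruswami and Sudan, 1999). Given $m$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree less than $k$ that pass through more than $\sqrt{km}$ of them, in time $\mathrm{poly}(m,q)$.

**(F7) Isolation** (Valiant and Vazirani, 1986). One can sample in polynomial time a system of $O(n)$ parity constraints on $n$ bits with the following property: for any fixed non-empty subset of $\{0,1\}^n$, exactly one of its elements satisfies the system with probability $\Omega(1/n)$. Consequently, if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability at least $1/2$, then $\mathrm{NP}=\mathrm{RP}$.
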